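# How many elapsed times does a Hawkes neuron need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chevallier, Cáceres, Doumic and Reynaud-Bouret derived a closed age-structured system for a neuron whose firing rate depends on its age and its last $k$ inter-spike intervals. They suggested that these Wold models approximate a Hawkes process when the interaction function decays fast. We determine how good the approximation can be for a stationary linear Hawkes process with a bounded interaction function $h\ge0$ of mass $m\in(0,1)$. No such $h$ makes the best mean square error on the intensity decay faster than exponentially in $k$. We find the exact exponent $\Gamma$ when $h$ has bounded support or an exponential decay rate, possibly infinite. For unbounded support, $\Gamma$ increases with the decay rate up to an explicit threshold and then stays equal to $m-1-\log m$. In these cases, if $\Gamma>0$, the total variation distance on $(0,T]$ to the closest Wold model falls from 1 to 0 at $k\sim(\log T)/\Gamma$. For $h(t)\sim c_0t^{-\beta}$, the transition occurs at $k$ of order $T^{1/(2\beta-1)}$.

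## Introduction

The activity of a neuron can be described by a point process, whose points are the spikes, or by a partial differential equation for the law of a few state variables. In the model of Pakdaman, Perthame and Salort [16], the state is the time elapsed since the last spike. The Hawkes process retains much more, since every past spike adds a term to its firing rate.

Chevallier, Cáceres, Doumic and Reynaud-Bouret [6] connected the two descriptions. They proved that the law of the age solves a time elapsed equation whose rate is the conditional expectation of the intensity given the age. This equation is not closed in general. They obtained a closed system for generalized Wold processes of order $k$, whose intensity depends only on the last $k+1$ spikes. In [6, Section 4.3] they express the hope that a Hawkes intensity is close to one of this form when the interaction function $h$ decreases fast enough.

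The time elapsed equation has since been derived from mean-field Hawkes networks [5], and the systems with several elapsed times have been studied in [18, 8]. The closest result to ours is due to Dou, Perthame, Qi, Salort and Zhou [8, Section 4]. They consider rates $\sum_i\varphi_i$, where $\varphi_i$ depends on the last $i$ spikes and $\sum_i\|\varphi_i\|_\infty<\infty$. They bound the $L^1$ error at time $t$ of the model with $n$ variables by $2t\sum_{i>n}\|\varphi_i\|_\infty$. Linear Hawkes processes fall outside this framework, because the contribution of each spike has supremum $\|h\|_\infty$. Uniform continuity in the past also underlies the classical Markov approximation bounds for chains of infinite order [4]. Approximating $h$ by a sum of exponentials [12] gives Markov models too, but in different variables. We know of no earlier lower bound or exact rate for the Wold approximation of a Hawkes process.

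The purpose of this article is to provide both. For linear Hawkes processes with bounded $h$, fast decay helps only up to a point. A Gaussian interaction function, for example, has the same exponent as a fast enough exponential one of equal mass. The obstruction comes from bursts. A burst of $k+1$ spikes fills the memory of a Wold model while older spikes still influence the intensity, and self-excitation makes such a burst only exponentially unlikely, even within a bounded time.

The proofs use the cluster representation of Hawkes and Oakes [10], exponential moment estimates in the spirit of [17, 14], the large deviations of Bordenave and Torrisi [1], and the Hellinger process method [11].

Section 1 defines the models and the errors. Section 2 states the main results. Section 3 treats exponential and power-law interactions and a class of nonlinear rates. All proofs are in the two appendices.

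## 1. Hawkes processes and the Wold hierarchy

### 1.1. The linear Hawkes process

Throughout, $\mu>0$ and $h$ is a bounded non-negative measurable function, zero on $(-\infty,0]$, with $m=\int h\in(0,1)$. Its support means its essential support. Except in Section 3.3, $N$ is the stationary point process with intensity
$$\lambda_t=\mu+\int_{-\infty}^{t-}h(t-u)\,N(du)=\mu+\sum_{j\ge0}h(\tau_j(t))$$
and mean rate $\Lambda=\mu/(1-m)$. Here $\tau_0(t)<\tau_1(t)<\cdots$ are the ages at time $t$ of the spikes strictly before $t$. We write $\tau_j=\tau_j(0)$ and
$$X_t^k=(\tau_0(t),\dots,\tau_k(t)).$$
This vector carries the same information as the age and the last $k$ inter-spike intervals.

### 1.2. Generalized Wold processes

A Wold process of order $k$ has intensity $f(X_t^k)$. By [6, Proposition 4.1], written in our variables, the law $u_k$ of $X^k_t$ is a weak solution of
$$\partial_tu_k+\sum_{j=0}^k\partial_{s_j}u_k+fu_k=0,\qquad u_k(t,0,s_0,\dots,s_{k-1})=\int (fu_k)(t,s_0,\dots,s_k)\,ds_k.\tag{1.1}$$
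The approximation suggested in [6] is the truncation
$$f_k^{\rm tr}(s_0,\dots,s_k)=\mu+h(s_0)+\dots+h(s_k).$$

Our lower bounds hold for a larger class. Let $\mathcal W_k(T)$ be the set of laws of point processes on $(0,T]$ that have an almost surely integrable intensity $q_t$ in their natural filtration, with
$$q_t=f(t,X_t^k)\quad\text{whenever more than $k$ points lie in }(0,t),$$
for some measurable $f\ge0$. The rate may depend on time. The intensity of the first $k+1$ spikes is unconstrained, so any random initial condition is covered. These classes increase with $k$.

### 1.3. Three measures of the error

The first measure is the best mean square error on the intensity,
$$V_k=\inf_f\mathbb E\big[(\lambda_0-f(X_0^k))^2\big].$$
It is attained by $\mathbb E[\lambda_0\mid X^k_0]$, which for $k=0$ is the rate of [6, Theorem 3.3].

The second compares whole spike trains. If $P_T$ is the law of $N\cap(0,T]$, set
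$$d_k(T)=\inf_{Q\in\mathcal W_k(T)}\ \sup_B|P_T(B)-Q(B)|.$$

The third concerns the activity $\int fu_k$ of system (1.1). Let $N^k$ be the Wold process with rate $f_k^{\rm tr}$ and the same past as $N$ on $\mathbb R_-$. If $\lambda^k_t$ is its intensity, its activity is $\mathbb E\lambda^k_t$, and we set
$$\Delta_k=\sup_{t>0}|\Lambda-\mathbb E\lambda_t^k|.$$
Here we do not optimize over $f$, since the constant rate $\Lambda$ already has the right activity.

## 2. From Hawkes processes to Wold processes

The results of this section are proved in Appendix A.

### 2.1. A barrier common to all interaction functions

Let
$$\theta_*=m-1-\log m,$$
and let $\bar\theta$ be the positive root of $\theta=m(e^\theta-1)$. Put $\theta_h=\theta_*$ if the support of $h$ is unbounded, and $\theta_h=\bar\theta$ otherwise.

**Theorem 2.1.** *For every $h$ as in Section 1.1, as $k\to\infty$,*
$$V_k\ge e^{-k\theta_h+o(k)}\qquad\text{and}\qquad\Delta_k\ge e^{-k\theta_h+o(k)}.$$
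*If moreover $\int t\,h(t)^2dt<\infty$, then for every $\varepsilon\in(0,1)$ one has $d_k(T)\to1$ when $T\to\infty$ with $k\le(1-\varepsilon)(\log T)/\theta_h$.*

The integral condition controls the effect of the unobserved past. It holds, for instance, whenever $h$ is non-increasing on $(0,\infty)$. As $m\uparrow1$, one has $\theta_*\sim(1-m)^2/2$ and $\bar\theta\sim2(1-m)$.

### 2.2. The exact exponent

We use one of two assumptions.

- $(\mathcal A_b)$, for $b\in[0,\infty]$: the support of $h$ is unbounded and $t^{-1}\log h(t)\to-b$ as $t\to\infty$.
- $(\mathcal A_{\rm comp})$: the support of $h$ has a finite right endpoint $A$. We then take $h=0$ on $[A,\infty)$.

For the first case, let $x_*=\mu(1-m)/m$ and
$$\Theta(x)=\begin{cases}\log(1+x/\mu)-mx/\mu,&0\le x\le x_*,\\ \theta_*,&x_*\le x\le\infty.\end{cases}$$

For the second case, let $\ell(x,y)=x\log(x/y)-x+y$. A measurable function $\rho$ on $(-\infty,L]$ is a *profile* if, for some $\alpha>0$, $\rho(t)e^{-\alpha t}$ lies between two positive constants. Define
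$$I(\rho)=\int_{-\infty}^L\ell\big(\rho(t),h*\rho(t)\big)dt,\qquad\gamma(L)=\inf_{\rho}\frac{I(\rho)}{\int_0^L\rho}.$$
Functionals of this type are rate functions for Hawkes processes with large intensity [9]. The number $\gamma(L)$ is the least cost per spike of a burst in $(0,L]$, including the cost of building it up before time 0.

For $p\in\{1,2\}$, set
$$\Gamma_p=\Theta(pb)\ \text{ under }(\mathcal A_b),\qquad\Gamma_p=\gamma(A)\ \text{ under }(\mathcal A_{\rm comp}).$$

**Theorem 2.2.** *Under $(\mathcal A_b)$ or $(\mathcal A_{\rm comp})$,*
$$\lim_{k\to\infty}\frac1k\log V_k=-\Gamma_2,\qquad\lim_{k\to\infty}\frac1k\log\Delta_k=-\Gamma_1.$$
*The mean square error of $f_k^{\rm tr}$ also has exponent $\Gamma_2$. Under $(\mathcal A_{\rm comp})$, one has $\theta_*\le\gamma(A)\le\bar\theta$.*

So no other choice of the rate improves the mean square exponent of the truncation.

### 2.3. The threshold in total variation

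**Theorem 2.3.** *Assume $(\mathcal A_b)$ with $b\in(0,\infty]$, or $(\mathcal A_{\rm comp})$. For every $\varepsilon\in(0,1)$, as $T\to\infty$,*
$$d_k(T)\longrightarrow\begin{cases}1&\text{if }k\le(1-\varepsilon)(\log T)/\Gamma_2,\\0&\text{if }k\ge(1+\varepsilon)(\log T)/\Gamma_2.\end{cases}$$
*The second limit is achieved by the truncated process $N^k$.*

Below the threshold, each Wold model can be told apart from the Hawkes process by a test whose two error probabilities tend to zero. Above it, no test based on a recording of length $T$ asymptotically distinguishes the Hawkes process from its truncation.

## 3. Application to several examples

### 3.1. Exponential and faster decay

For $h(t)=mbe^{-bt}$, Theorems 2.2 and 2.3 hold with
$$\Gamma_2=\begin{cases}\log(1+2b/\mu)-2mb/\mu,&b\le\mu(1-m)/(2m),\\ m-1-\log m,&b\ge\mu(1-m)/(2m).\end{cases}$$
In the first regime, our lower bound comes from periods of raised activity whose duration is proportional to $k$. In the second, bursts in a long but fixed window suffice.

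The second value is also the exponent of every $h$ satisfying $(\mathcal A_\infty)$, such as a Gaussian. For $m=0.9$ it is about $0.00536$, and the threshold is asymptotically about $430\log_{10}T$.

This obstruction is specific to elapsed times. For exponential $h$, the single variable $\lambda_t$ is already Markovian.

### 3.2. Power-law decay

**Theorem 3.1.** *Assume $h(t)\sim c_0t^{-\beta}$ as $t\to\infty$, with $c_0>0$ and $\beta>1$. Then*
$$V_k\sim\frac{c_0^2\,\Lambda^{2\beta}}{(2\beta-1)(1-m)^2}\;k^{1-2\beta}.$$
*This equivalent is attained by the rate*
$$f_k^{\rm mf}(s_0,\dots,s_k)=\mu+\sum_{j=0}^kh(s_j)\mathbf 1_{s_j\le l_k}+\Lambda\int_{l_k}^\infty h,\qquad l_k=\frac{k-k^{2/3}}{\Lambda}.$$
*The mean square error of $f_k^{\rm tr}$ is at least a positive constant times $k^{2-2\beta}$ for large $k$. Finally, as $T\to\infty$, $d_k(T)\to1$ if $k/T^{1/(2\beta-1)}\to0$, and $d_k(T)\to0$ if $k/T^{1/(2\beta-1)}\to\infty$.*

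The last term of $f_k^{\rm mf}$ is the synaptic term of [16] at equilibrium, restricted to old spikes. It is shown in [6] that this mean-field term does not give the rate of a single Hawkes neuron. Applied only to the forgotten past, however, it is asymptotically optimal. Averaging over older spikes is also the idea of the quasi-renewal approximation of Naud and Gerstner [15].

### 3.3. Nonlinear Hawkes processes

The suggestion of [6] is made for intensities $\lambda_t=\phi\big(\int_{-\infty}^{t-}h(t-u)N(du)\big)$. Let $\phi:\mathbb R_+\to(0,\infty)$ be non-decreasing and 1-Lipschitz. Since $m<1$, there is a unique stationary law with finite mean rate [3, Theorem 1]. We define $V_k$ for this process as before.

**Theorem 3.2.** *Let $\phi$ be as above, with $\phi(y)/y\to\zeta$ as $y\to\infty$, and assume $(\mathcal A_\infty)$.*

1. *If $\zeta=0$, then $k^{-1}\log V_k\to-\infty$.*
2. *If $\phi'\ge c_1>0$ almost everywhere, then $k^{-1}\log V_k\to-\big(\zeta m-1-\log(\zeta m)\big)$.*

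Thus the barrier is set by the slope of $\phi$ at infinity, and it disappears for sublinear rates. Theorems 3.1 and 3.2 are proved in Appendix B.

## Conclusion

For linear Hawkes processes with a positive exponential decay rate or with bounded support, the truncation suggested in [6] has the best possible mean square exponent. Up to a factor $1+o(1)$, it also uses the fewest elapsed times needed to reproduce a spike train. That number is at least $(1-o(1))(\log T)/\theta_h$, however fast $h$ decays. For power laws, a mean-field correction reduces the mean square error of the truncation by a factor at least of order $k$.

We have not determined the width of the transition in Theorem 2.3. The proofs also rely on $h\ge0$, so inhibition remains open.

## Appendix A. Proofs of the general results

The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1. Classical facts

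By [10], $N$ is the union of independent clusters $y+\mathcal C$, attached to the points $y$ of a Poisson process of immigrants with rate $\mu$. The cluster $\mathcal C$ contains $0$, and each of its points $x$ has children according to a Poisson process of intensity $h(\cdot-x)$. The childless immigrants form a Poisson process $\Xi$ of rate $\nu=\mu e^{-m}$, independent of the other clusters. We use the Campbell and Mecke formulas as in [13].

The size of a cluster has the Borel law, so $\mathbb E|\mathcal C|^2=(1-m)^{-3}$. The quantity $a=\mathbb Ee^{\theta|\mathcal C|}$ is finite exactly when $\theta\le\theta_*$. It is then the solution in $(0,1/m]$ of $\theta=\log a-m(a-1)$; see [1]. Put $\kappa(\theta)=\mu(a-1)$. Then
$$\kappa(\Theta(x))=\min(x,x_*),\qquad\kappa'(\theta)=\frac{\mu}{1/a-m}\quad(\theta<\theta_*).$$

**Lemma A.1.** *For every integrable $\varphi\ge0$,*
$$\log\mathbb Ee^{\int\varphi\,dN}\le\int\kappa(\varphi(y))\,dy,\qquad\operatorname{Var}\int\varphi\,dN\le\frac{\mu}{(1-m)^3}\int\varphi^2.$$

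*Proof.* By Campbell's formulas, both left-hand sides equal $\mu\int\mathbb E\,G\big(\sum_{x\in\mathcal C}\varphi(y+x)\big)dy$, with $G(z)=e^z-1$ and $G(z)=z^2$ respectively. By convexity,
$$G\Big(\sum_{x\in\mathcal C}\varphi(y+x)\Big)\le\frac1{|\mathcal C|}\sum_{x\in\mathcal C}G\big(|\mathcal C|\varphi(y+x)\big).$$
Integrate in $y$ and take expectations. ∎

In particular,
$$\mathbb P(N(0,x]\ge j)\le e^{x\kappa(\theta)-\theta j}\qquad(0\le\theta\le\theta_*).\tag{A.1}$$
Taking $\varphi(y)=\theta_*h(-y)/\|h\|_\infty$ and using the convexity of $\kappa$ shows that $\lambda_0$ has a finite exponential moment.

We also use the likelihood formula [2, Chapter VI]. On a bounded interval $J$, a process with intensity $q$ has density
$$\mathcal L(q)=\prod_{t\in N\cap J}q_t\;\exp\int_J(1-q_t)\,dt$$
with respect to the unit Poisson process. For any non-negative predictable $q$, the Poisson expectation of $\mathcal L(q)$ is at most 1. If $Q$ and $P$ have intensities $q$ and $\lambda$, their relative entropy is
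$$\mathrm{KL}(Q|P)=E_Q\int_J\ell(q_t,\lambda_t)\,dt.\tag{A.2}$$
The function $\ell$ is jointly convex and positively homogeneous, hence subadditive. It satisfies $0\le\ell(x,y)\le(x-y)^2/y$.

### A.2. The probability of a burst

Let $\pi_k(L)$ be the probability that the process started with an empty past at time $-\sqrt k$ has more than $k$ points in $(0,L]$. This process is the union of the clusters whose immigrant arrives after $-\sqrt k$.

**Lemma A.2.**

*(i) If $1<a<1/m$ and $L_k=k(1/a-m)/\mu$, then $\liminf k^{-1}\log\pi_k(L_k)\ge-(\log a-1+1/a)$.*

*(ii) For fixed $L>0$, $\liminf k^{-1}\log\pi_k(L)\ge-\gamma(L)$. This remains true if the rate function $\mu+y$ is replaced by any measurable $\psi$ such that $\psi(y)/(1+y)$ lies between positive constants and tends to 1.*

*Proof.* (i) This is the computation of [1], for an empty past. Let $Z_L$ count the points in $(0,L]$ of the clusters with immigrant in $(0,L]$. Then $\pi_k(L)\ge\mathbb P(Z_L>k)$, and for every real $\theta$,
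$$\frac1L\log\mathbb Ee^{\theta Z_L}=\frac\mu L\int_0^L\big(\mathbb Ee^{\theta|\mathcal C\cap[0,y]|}-1\big)dy\longrightarrow\kappa(\theta).$$
Take $\theta=\log a-m(a-1)\in(0,\theta_*)$, so that $k/L_k=\kappa'(\theta)$. Apply the Gärtner–Ellis lower bound [7, Theorem 2.3.6] to $(\kappa'(\theta),\infty)$, using the exposed points $\kappa'(\theta')$ with $\theta'\downarrow\theta$. The resulting cost per spike is
$$\theta-\kappa(\theta)/\kappa'(\theta)=\log a-1+1/a.$$

(ii) Fix a profile $\rho$ with $\int_0^L\rho>1$. The ratio $h*\rho/\rho$ lies between positive constants. On $(-\sqrt k,L]$, let $P$ be the law of the process with empty past, and let $Q$ be the Poisson law with intensity $k\rho$. Set
$$Y_t=\int_{-\sqrt k}^{t-}h(t-u)N(du),\qquad Z_t=\psi(Y_t)/k.$$
By (A.2),
$$k^{-1}\mathrm{KL}(Q|P)=\int_{-\sqrt k}^LE_Q\,\ell(\rho(t),Z_t)\,dt.$$

We first dominate the integrand. We have
$$k\,h*\rho(t)-Cke^{-\alpha\sqrt k}\le E_QY_t\le k\,h*\rho(t).$$
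Let $M=\max(1,\|h\|_\infty)$. For $z\in(0,1)$, concavity gives $1-z^{h}\ge(1-z)h/M$. Therefore
$$E_Q\frac1{1+Y_t}=\int_0^1E_Qz^{Y_t}dz\le\int_0^1e^{-(1-z)E_QY_t/M}dz\le\frac{2M}{1+E_QY_t}.$$
For large $k$, uniformly in $t$, it follows that
$$E_QZ_t^{-1}\le C/\rho(t),\qquad E_QZ_t\le C(\rho(t)+1/k).$$
Since $\ell(x,y)\le x^2/y+y$, the integrand is at most $C(\rho(t)+1/k)$. The term $1/k$ contributes $O(k^{-1/2})$ to the integral.

For fixed $t$, $\operatorname{Var}_QY_t=O(k)$, so $Z_t\to h*\rho(t)$ in probability. As $E_QZ_t^2$ and $E_QZ_t^{-1}$ are bounded, $\ell(\rho(t),Z_t)$ is bounded in $L^2$ and its expectation converges. Dominated convergence gives $\limsup k^{-1}\mathrm{KL}(Q|P)\le I(\rho)$.

The event $B=\{N(0,L]>k\}$ satisfies $Q(B)\to1$. The entropy inequality
$$\log P(B)\ge-\frac{\mathrm{KL}(Q|P)+\log2}{Q(B)}$$
then gives $\liminf k^{-1}\log\pi_k(L)\ge-I(\rho)$. We conclude by the homogeneity of $I$. ∎

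**Lemma A.3.** *One has $\gamma(L)\ge\theta_*$ for all $L$, and $\gamma(L)\to\theta_*$ as $L\to\infty$. Under $(\mathcal A_{\rm comp})$, $\limsup_{L\uparrow A}\gamma(L)\le\gamma(A)\le\bar\theta$.*

*Proof.* The first inequality follows from Lemma A.2(ii) and (A.1). With $\hat h(\alpha)=\int e^{-\alpha t}h(t)dt$, the profile $e^{\alpha t}$ gives
$$\gamma(L)\le\frac{\hat h(\alpha)-1-\log\hat h(\alpha)}{1-e^{-\alpha L}}.$$
Letting $L\to\infty$ and then $\alpha\to0$ gives the limit.

Under $(\mathcal A_{\rm comp})$, the bound on the upper limit follows by restricting a profile on $(-\infty,A]$ to $(-\infty,L]$. By convexity, $m+\bar\theta=me^{\bar\theta}>1$. We may thus choose $\alpha>0$ so that $z=e^{-\alpha A}$ equals $1/(m+\bar\theta)$. Since $mz\le\hat h(\alpha)<1$,
$$\gamma(A)\le\frac{mz-1-\log(mz)}{1-z}=\bar\theta.\qquad∎$$

**Lemma A.4.** *Under $(\mathcal A_{\rm comp})$, $\mathbb Ee^{\theta N(0,A]}<\infty$ for $0<\theta<\gamma(A)$.*

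*Proof.* Write $\gamma=\gamma(A)$ and $Z=N(0,A]$. For $R>0$, let $P$ be the law on $(-R,A]$ of the process with empty past at $-R$. Let $Q$ have density proportional to $e^{\gamma\min(Z,n)}$ with respect to $P$. This density is bounded, so the mean measure of $Q$ has a bounded density $\sigma$, which we extend by 0 before $-R$. By (A.2), Jensen's inequality and the linearity of the Hawkes intensity,
$$\log E_Pe^{\gamma\min(Z,n)}=\gamma E_Q\min(Z,n)-\mathrm{KL}(Q|P)\le\gamma\int_0^A\sigma-\int_{-R}^A\ell(\sigma,\mu+h*\sigma).\tag{A.3}$$

Let $\rho_0(t)=2\mu m^{-1}e^A\min(1,e^{t+R})$. Then $me^{-A}\rho_0\le h*\rho_0\le m\rho_0$, and $h*\rho_0\ge2\mu$ on $(-R,A]$. Hence $g=h*\rho_0-\mu\mathbf 1_{(-R,A]}$ lies between $\frac12me^{-A}\rho_0$ and $m\rho_0$. Consequently $\int_{-\infty}^A\ell(\rho_0,g)\le C(1+R)$, with $C$ independent of $R$ and $n$.

The function $\sigma+\rho_0$ is a profile. By the definition of $\gamma$ and the subadditivity of $\ell$,
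$$\gamma\int_0^A\sigma\le I(\sigma+\rho_0)\le\int_{-R}^A\ell(\sigma,\mu+h*\sigma)+C(1+R).$$
Insert this in (A.3) and let $n\to\infty$. With $Z_y=|(y+\mathcal C)\cap(0,A]|$, Campbell's formula gives
$$\mu\int_{-R}^A(\mathbb Ee^{\gamma Z_y}-1)\,dy\le C(1+R).$$

If $y\le-jA$, the event $Z_y\ge1$ requires a non-empty $j$th generation, so it has probability at most $m^j$. By Hölder's inequality,
$$\int_{-(j+1)A}^{-jA}(\mathbb Ee^{\theta Z_y}-1)\,dy\le\big(C(j+1)\big)^{\theta/\gamma}(Am^j)^{1-\theta/\gamma}.$$
This is summable in $j$, and Campbell's formula concludes. ∎

### A.3. Upper bounds

Let $\tilde h(t)=\sup_{s\ge t}h(s)$ and $r_k=\sum_{j>k}\tilde h(\tau_j)$. We claim that, if $\Gamma_p>0$,
$$\mathbb Er_k^p\le e^{-k\Gamma_p+o(k)}\qquad(p=1,2).\tag{A.4}$$

Under $(\mathcal A_{\rm comp})$, one has $r_k\le\|h\|_\infty(N[-A,0)-k)_+$, and Lemma A.4 applies.

Under $(\mathcal A_b)$, take $0<b'<b$ and $0<\theta<\Theta(pb')$. Then $\tilde h(t)\le Ce^{-b't}$ and $\kappa(\theta)<pb'$. By (A.1),
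$$\mathbb Ee^{-pb'\tau_j}=\int_0^\infty pb'e^{-pb'x}\,\mathbb P(\tau_j\le x)\,dx\le Ce^{-\theta j}.$$
Minkowski's inequality gives $\mathbb Er_k^p\le Ce^{-\theta k}$, which proves (A.4).

*Intensity.* Since $0\le\lambda_0-f_k^{\rm tr}(X_0^k)\le r_k$, (A.4) bounds the error of the truncation, and hence $V_k$.

*Activity.* Construct $N$ and $N^k$ on $(0,\infty)$ by thinning the same Poisson measure [6, Section 2.3]. By induction over the spikes, $N^k\subset N$ and $\lambda^k\le\lambda$. The ages of the spikes of $N^k$ therefore satisfy $\tau_j^k(t)\ge\tau_j(t)$. The deficit $g(t)=\Lambda-\mathbb E\lambda_t^k\in[0,\Lambda]$ solves
$$g(t)=\int_0^th(t-u)g(u)\,du+\mathbb E\sum_{j>k}h(\tau^k_j(t)).\tag{A.5}$$
Thus $\Delta_k\le\mathbb Er_k/(1-m)$.

This proves the upper bounds of Theorem 2.2 when $\Gamma_p>0$. When $b=0$, it is enough that the two errors are bounded by $\mathbb E\lambda_0^2$ and $\Lambda$.

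*Total variation.* Let $f\ge\mu$ be bounded, and give the Wold process with rate $f$ the same past as $N$. Apply (A.2) conditionally on this past. Forgetting the past can only decrease the entropy, so Pinsker's inequality gives
$$d_k(T)^2\le\frac T2\,\mathbb E\,\ell\big(\lambda_0,f(X^k_0)\big)\le\frac{T}{2\mu}\,\mathbb E\big[(\lambda_0-f(X_0^k))^2\big].\tag{A.6}$$
With $f=f_k^{\rm tr}$, this proves the second limit in Theorem 2.3.

### A.4. Lower bounds for the intensity and the activity

A triple $(L,w,\eta)$, with $L,w>0$ and $0<\eta\le1$, is *admissible* if $h\ge2\eta$ on a subset of $[L,L+2w]$ of measure at least $3w/2$.

**Lemma A.5.** *Let $p\in\{1,2\}$. Let $\Gamma=\theta_h$, or let $\Gamma=\Gamma_p$ if an assumption of Section 2.2 holds. For every $\varepsilon>0$ there are $w>0$ and, for large $k$, admissible triples $(L_k,w,\eta_k)$ such that*
$$L_k=O(k),\qquad\eta_k^p\,\pi_k(L_k)\ge e^{-k(\Gamma+\varepsilon)}.$$

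*Proof.* If $x$ is a Lebesgue density point of $\{h\ge2\eta\}$, then $(x-w,w,\eta)$ is admissible for small $w$. So there are admissible triples with $L$ arbitrarily large if the support is unbounded, and with $L<A$ arbitrarily close to $A$ otherwise. Take such a triple, independent of $k$. Lemmas A.2(ii) and A.3 give the result with $\theta_*$ in the first case and with $\gamma(A)\le\bar\theta$ in the second.

It remains to treat $(\mathcal A_b)$ with $b<\infty$. Take $w=1$, $L_k$ as in Lemma A.2(i), and
$$\eta_k=\tfrac12\min\big(1,\inf\nolimits_{[L_k,L_k+2]}h\big)=e^{-bL_k+o(k)}.$$
The result follows from the identity
$$\inf_{1<a<1/m}\Big\{\log a-1+\frac1a+\frac{pb}\mu\Big(\frac1a-m\Big)\Big\}=\Theta(pb),$$
in which the infimum is approached at $a=\min(1+pb/\mu,\,1/m)$. ∎

A burst in $(0,L]$ hides the childless immigrants of $(-w,0]$ from a Wold model. Their contribution to $\lambda_{L+t}$ is
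$$\xi_t=\int_{(-w,0]}h(L+t-u)\,\Xi(du).$$
For an admissible triple and $0<t\le w$, one has $\mathbb P(\xi_t=0)\ge e^{-\nu w}$ and $\mathbb P(\xi_t\ge2\eta)\ge1-e^{-\nu w/2}$. If $\omega$ is the smaller of these two numbers, then
$$\mathbb P(|\xi_t-z|\ge\eta)\ge\omega\qquad\text{for all }z\in\mathbb R,\ 0<t\le w.\tag{A.7}$$

*Intensity.* Condition on all the clusters other than $\Xi\cap(-w,0]$. This fixes $\lambda_{L+w}-\xi_w$ and the event $\{N(0,L]>k\}$, and it leaves the law of $\xi_w$ unchanged. On that event it also fixes $X^k_{L+w}$. By (A.7) and stationarity,
$$V_k\ge\omega\,\eta^2\pi_k(L).$$

*Activity.* Let $t=L+2w$. Let $B$ be the event that $N(2w,t)>k$ and that some $u\in\Xi\cap(0,2w)$ has $h(t-u)\ge2\eta$. By independence, $\mathbb P(B)\ge(1-e^{-\nu w})\pi_k(L)$.

If $B$ occurs and $N^k=N$ on $(0,t)$, the sum in (A.5) is at least $2\eta$. The probability that $N^k\neq N$ on $(0,t)$ is at most $\int_0^tg\le t\Delta_k$. Hence $\Delta_k\ge2\eta(\mathbb P(B)-t\Delta_k)$, which gives
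$$\Delta_k\ge\frac{2(1-e^{-\nu w})}{1+2L+4w}\,\eta\,\pi_k(L).$$

With Lemma A.5, these two bounds prove the first assertion of Theorem 2.1 and complete the proof of Theorem 2.2.

### A.5. Lower bound in total variation

**Proposition A.6.** *Assume $\int t\,h(t)^2dt<\infty$. Let $k$, $L$, $w$ and $\eta\le1$ depend on $T$, and suppose that (A.7) holds with a fixed $\omega>0$. Put*
$$D=\sqrt k+L+2w,\qquad\pi=\pi_k(L),\qquad\delta=\pi w/D.$$
*If $T\pi/D\to\infty$ and $T\delta\eta^2/\log(1/\delta)\to\infty$, then $d_k(T)\to1$.*

*Proof.* Let $Q\in\mathcal W_k(T)$ have intensity $q$, which we evaluate along the Hawkes trajectory. All the estimates below are uniform in $Q$.

*Step 1: the intensities often differ.* For $1\le j\le n=\lfloor T/D\rfloor$, put $t_j=jD-L-w$ and $\Xi_j=\Xi\cap(t_j-w,t_j]$. Let $\mathcal G_0$ be generated by all the clusters other than the $\Xi_j$, and let $\mathcal G_j=\mathcal G_0\vee\sigma(\Xi_1,\dots,\Xi_j)$.

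Let $B_j$ be the event that the clusters with immigrant in $(t_j-\sqrt k,t_j+L]$ put more than $k$ points in $(t_j,t_j+L]$. These events belong to $\mathcal G_0$, are independent, and have probability $\pi$. Define the $\mathcal G_j$-measurable variable
$$M_j=\frac{\mathbf 1_{B_j}}{w}\,\mathrm{Leb}\{t\in(t_j+L,jD]:|\lambda_t-q_t|\ge\eta\}\in[0,1].$$
On $B_j$ and for $t$ in this interval, $q_t=f(t,X^k_t)$ is determined by $\mathcal G_0$. Moreover $\lambda_t-\int h(t-u)\Xi_j(du)$ is $\mathcal G_{j-1}$-measurable. By (A.7), $\mathbb E[M_j\mid\mathcal G_{j-1}]\ge\omega\mathbf 1_{B_j}$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, successive conditioning gives
$$\mathbb Ee^{-\sum_jM_j}\le\mathbb E\prod_j\big(1-\tfrac\omega2\mathbf 1_{B_j}\big)\le e^{-n\omega\pi/2}.$$
As $n\pi\to\infty$, Markov's inequality shows that $\sum_jM_j\ge n\omega\pi/4$ with probability tending to 1. In that case $|\lambda_t-q_t|\ge\eta$ on a subset of $(0,T]$ of measure at least $\omega T\delta/8$.

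*Step 2: passing to square roots.* Choose $K=K(T)$ with $K/\log(1/\delta)\to\infty$ and $T\delta\eta^2/K\to\infty$. Since $\lambda_0$ has an exponential moment and $\delta\le1/2$,
$$\mathbb E\,\mathrm{Leb}\{t\in(0,T]:\lambda_t>K\}\le CTe^{-cK}=o(T\delta).$$
If $\lambda_t\le K$ and $|\lambda_t-q_t|\ge\eta$, then $(\sqrt{\lambda_t}-\sqrt{q_t})^2\ge\eta^2/(4K+4)$. Hence $\int_0^T(\sqrt{\lambda_t}-\sqrt{q_t})^2dt\to\infty$ in probability.

*Step 3: removing the past.* The intensity of $P_T$ in its own filtration is $\hat\lambda_t=\mathbb E[\lambda_t\mid N\cap(0,t)]\ge\mu$. By Lemma A.1,
$$\mathbb E(\lambda_t-\hat\lambda_t)^2\le\operatorname{Var}\int_{-\infty}^0h(t-u)N(du)\le C\int_t^\infty h^2.$$
This is integrable over $t>0$ by assumption. Since both intensities are at least $\mu$, the expectation of $\int_0^T(\lambda_t^{1/2}-\hat\lambda_t^{1/2})^2dt$ is bounded in $T$. By the triangle inequality,
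$$H_T=\int_0^T\big(\hat\lambda_t^{1/2}-q_t^{1/2}\big)^2dt\longrightarrow\infty\quad\text{in }P_T\text{-probability}.$$

*Step 4: separating the laws.* The likelihood formula gives
$$\big(\mathcal L(\hat\lambda)\mathcal L(q)\big)^{1/2}=\mathcal L\big((\hat\lambda q)^{1/2}\big)\,e^{-H_T/2}.$$
Let $E_0$ denote the unit Poisson expectation. Splitting according to whether $H_T\le x$, we obtain
$$1-\sup_B|P_T(B)-Q(B)|=E_0\min\big(\mathcal L(\hat\lambda),\mathcal L(q)\big)\le P_T(H_T\le x)+e^{-x/2}.$$
Let $T\to\infty$ and then $x\to\infty$. ∎

To finish the proofs of Theorems 2.1 and 2.3, let $\Gamma$ be $\theta_h$ or $\Gamma_2$ respectively. The integral condition on $h$ is automatic in Theorem 2.3. Since $d_k(T)$ is non-increasing in $k$, we may take $k=\lfloor(1-\varepsilon)(\log T)/\Gamma\rfloor$.

Lemma A.5, with $p=2$ and a small enough margin, gives admissible triples with $w$ fixed, $D=O(\log T)$ and $\eta^2\pi\ge T^{-1+\varepsilon/2}$. Then $\log(1/\delta)=O(\log T)$, and Proposition A.6 applies. ∎

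## Appendix B. Proofs for the examples

### B.1. Proof of Theorem 3.1

*Upper bound.* We have
$$\lambda_0-f_k^{\rm mf}(X_0^k)=\Big(\int_{u<-l_k}h(-u)N(du)-\Lambda\int_{l_k}^\infty h\Big)+\sum_{j>k}h(\tau_j)\mathbf 1_{\tau_j\le l_k}.$$
The first term is centred. By Lemma A.1, its variance is at most $\mu(1-m)^{-3}\int_{l_k}^\infty h^2$, which has the equivalent stated in the theorem.

The second term is at most $\|h\|_\infty(N[-l_k,0)-k)_+$. Take $\theta=k^{-1/2}$, and use $\kappa(\theta)=\Lambda\theta+O(\theta^2)$ and $x_+^2\le2\theta^{-2}e^{\theta x}$. Lemma A.1 shows that the second moment of this term is $O(ke^{-k^{1/6}})$, which is negligible.

*Lower bound.* Let $L=(k+k^{2/3})/\Lambda$. By Chebyshev's inequality, $B=\{N[-L,0)>k\}$ has probability tending to 1. The clusters contained in $(-\infty,-L)$ are independent of the others. The others determine $B$ and, on $B$, they determine $X_0^k$. Conditioning on them gives $V_k\ge\mathbb P(B)\,v(L)$, where
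$$v(L)=\mu\int_L^\infty\mathbb E\Big[\Big(\sum_{x\in\mathcal C}h(y-x)\Big)^2\mathbf 1_{\max\mathcal C<y-L}\Big]dy$$
is the variance of the hidden contribution to $\lambda_0$. Substitute $y=Lz$ and apply Fatou's lemma:
$$\liminf_{L\to\infty}L^{2\beta-1}v(L)\ge\mu c_0^2\,\mathbb E|\mathcal C|^2\int_1^\infty z^{-2\beta}dz.$$
This matches the upper bound.

*Truncation.* By the ergodic theorem, $\tau_j\sim j/\Lambda$ almost surely. Hence $\sum_{j>k}h(\tau_j)\sim c_0\Lambda^\beta k^{1-\beta}/(\beta-1)$ almost surely, and Fatou's lemma gives the claim.

*Total variation.* The convergence to 0 follows from (A.6) with $f=f_k^{\rm mf}$.

Now let $k=o(T^{1/(2\beta-1)})$. By monotonicity we may assume $k\to\infty$. Take $L=w=2k/\mu$. The immigrants alone show that $\pi_k(L)\to1$, so $\delta\to1/3$.

Uniformly in $0<t\le w$, the variable $\xi_t$ is the Poisson integral of a function of order $k^{-\beta}$ over an interval of length $w$. Its standard deviation $\sigma_t$ is of order $k^{1/2-\beta}$, and its Lyapunov ratio is $O(k^{-1/2})$. It is therefore asymptotically Gaussian, uniformly in $t$. A standard Gaussian gives mass less than $0.4$ to every interval of length 1. So (A.7) holds for large $k$ with $\eta=\frac12\inf_t\sigma_t$ and $\omega=1/2$.

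Finally $T\eta^2\to\infty$, and $T/k\to\infty$ because $2\beta-1>1$. Proposition A.6 applies. ∎

### B.2. Proof of Theorem 3.2

The stationary process is constructed in [3] by Picard iteration from a Poisson measure. For $h\ge0$ and non-decreasing rate functions, this iteration preserves inclusion.

*Upper bound.* Take $\zeta'>\zeta$ with $\zeta'm<1$, and $\mu'$ such that $\phi(y)\le\mu'+\zeta'y$. Then $N$ is contained in the stationary linear process with parameters $(\mu',\zeta'h)$. If $\tau_j'\le\tau_j$ are the ages of the spikes of that process, then
$$0\le\lambda_0-\phi\Big(\sum_{j\le k}h(\tau_j)\Big)\le\sum_{j>k}\tilde h(\tau_j').$$
By (A.4), $\limsup k^{-1}\log V_k\le-(\zeta'm-1-\log(\zeta'm))$. Letting $\zeta'\downarrow\zeta$ proves assertion 1 and the upper bound in assertion 2.

*Lower bound.* Under the hypothesis of assertion 2, $\zeta\ge c_1>0$. Write $\theta=\zeta m-1-\log(\zeta m)$ and fix $\varepsilon>0$. The process $N$ contains the process started with an empty past at $-\sqrt k$. Apply Lemmas A.2(ii) and A.3 with interaction function $\zeta h$ and $\psi(y)=\phi(y/\zeta)$. For a fixed admissible triple $(L,w,\eta)$ with $L$ large enough, the event $B=\{N(0,L)>k\}$ then satisfies $\mathbb P(B)\ge e^{-k(\theta+\varepsilon)}$ for large $k$.

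Given $f$, let
$$F=\{|\lambda_L-f(X_L^k)|\ge c_1\eta\},\qquad U=\{u\in(-2w,0):h(L-u)\ge2\eta\}.$$
The set $U$ has measure at least $w$. On $B$, inserting a point $u\in U$ leaves $X^k_L$ unchanged and raises $\lambda_L$ by at least $2c_1\eta$. So $N\in B\setminus F$ implies $N\cup\{u\}\in F$.

Condition on the past before $-2w$. Inserting $u$ multiplies the likelihood on $(-2w,L]$ by at least $\phi(0)e^{-m}$. Indeed, the new factor is at least $\phi(0)$, the other factors do not decrease, and the integrated intensity increases by at most $m$. The Mecke formula for the unit Poisson process therefore gives
$$\mathbb E[N(U)\mathbf 1_F]\ge\phi(0)e^{-m}\int_U\mathbb P(N\cup\{u\}\in F)\,du\ge\phi(0)e^{-m}w\,\big(\mathbb P(B)-\mathbb P(F)\big).$$

By the linear domination above, $N(U)$ has moments of all orders. For each $r\in(0,1)$, Hölder's inequality gives $\mathbb P(B)\le C_r\mathbb P(F)^r$, with $C_r$ independent of $k$ and $f$. The mean square error of $f$ is at least $c_1^2\eta^2\mathbb P(F)$, so
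$$\liminf_{k\to\infty}k^{-1}\log V_k\ge-(\theta+\varepsilon)/r.$$
Let $r\uparrow1$ and $\varepsilon\downarrow0$. ∎
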